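\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{conj}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Byzantine-Resilient Federated PCA: Linear Speedup When the Relative Eigengap Exceeds the Byzantine Fraction, Statistical Query Hardness When It Is Smaller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how much the nodes of a federated network gain by pooling their data for principal components analysis (PCA) when a fixed fraction $\tau<1/2$ of them is Byzantine. Each of $L$ nodes has $m$ i.i.d.\ sub-Gaussian samples in $\R^n$. The guarantees for Subspace-Median and related methods need $m$ of order $n$, however large $L$ is. We show that the answer changes abruptly when $\tau$ crosses the relative eigengap $g=1-\sigma_{r+1}/\sigma_r$. Treat the rank $r$, the accuracy, $g$ and $\sigma_1/\sigma_r$ as constants. If $g>\tau$, a deterministic polynomial-time algorithm succeeds with $m=O(1+n/L)$, which is optimal even without attacks. If $g<\tau$, the same $m$ suffices for an exponential-time search, but statistical query algorithms with polynomially many queries need $m=\Omega(n/(\sqrt L\log n))$, even for Gaussian data. Low-degree tests meet the same barrier, and a polynomial-time algorithm matches it up to logarithmic factors. Under the $k$-partite hypergraph planted clique conjecture, we also show that no polynomial-time algorithm attains a speedup $L^{1/2+\nu}$, $\nu>0$, for all gaps. This reduction uses a vanishing gap and $L\asymp n$. In the first round of our algorithms each node sends a factor of a local sample covariance matrix. For $g>\tau$ and $L\gtrsim n$, the total communication is $O(n)$ numbers per node.
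\end{abstract}

\section{Introduction}
In federated learning, many nodes hold small data sets and communicate with a center in order to learn what none of them could learn alone. For principal components analysis (PCA) in dimension $n$, one node on its own needs order $n$ samples. If $L$ trustworthy nodes cooperate, each needs only order $n/L$. We refer to this saving as linear speedup. Suppose now that a fraction $\tau$ of the nodes is Byzantine, so that these nodes see all the data, know the algorithm, and coordinate what they send. Singh and Vaswani \cite{sv} gave a resilient solution, Subspace-Median, which takes a median of the nodes' own subspace estimates. Its guarantee requires those estimates to be accurate already, and so it provides no speedup.

This work studies how much of the speedup can be kept. With unlimited computation all of it can. For efficient algorithms, the answer is governed by a comparison of $\tau$ with the relative eigengap
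\[
g:=\frac{\sigma_r-\sigma_{r+1}}{\sigma_r},
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of the covariance matrix and $r$ is the dimension of the desired subspace. For $g>\tau$ we obtain linear speedup in polynomial time. For $g<\tau$ we obtain a speedup of about $\sqrt L$, and we prove that statistical query (SQ) algorithms cannot do substantially better. For example, with $L=n$ nodes, a constant number of samples per node is enough on one side of the threshold, while SQ algorithms need about $\sqrt n$ on the other side.

\subsection{Existing Work}
Throughout, $m$ is the number of samples at a node and $\eps$ is the desired subspace error.

\subsubsection{Byzantine-resilient federated PCA}
The guarantee for Subspace-Median needs $m\gtrsim nr/\eps^2$ \cite{sv}. The same work analyzes a resilient power method, and Minsker's geometric median of covariance matrices \cite{minsker}. Both of those guarantees need $m\gtrsim n^2$. Charisopoulos and Damle \cite{cd} align the local eigenvector matrices and then average them robustly. They too assume that the error of each good node's matrix is a small fraction of the eigengap. Liu and Weng \cite{lw} study multi-task PCA with contaminated tasks, and prove a lower bound of order $\tau/\sqrt m$ on the error.

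\subsubsection{Byzantine-resilient learning and untrusted batches}
An error floor that decays as $1/\sqrt m$ is familiar from learning with untrusted batches \cite{qv} and from resilient gradient descent \cite{yin,zhu}. Combining gradients by high-dimensional robust mean estimation gives near-optimal statistical rates for convex problems \cite{zhu}. For PCA this approach works once a good starting point is available. As explained in \cite{sv}, a random starting point is not good enough, because the attack can overwhelm its tiny correlation with the desired subspace.

\subsubsection{Outlier-robust PCA}
If a fraction $\tau$ of individual samples is corrupted, one can repeatedly remove samples that have a large projection on the current leading directions \cite{xcm}. For small $\tau$, the methods of \cite{jlt,dkpp} find a direction with variance $(1-O(\tau\log(1/\tau)))\sigma_1$ from nearly linearly many samples; see also \cite{ksko}. They could supply a starting point when $g$ exceeds a large enough multiple of $\tau\log(1/\tau)$. These guarantees do not improve when the samples come in batches. Without batches, a gap much smaller than $\tau$ cannot be resolved by any estimator. With batches it can, and the question becomes a computational one.

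\subsubsection{Robust covariance estimation and its computational barriers}
For sample-level corruption, SQ algorithms need nearly $n^2$ samples to estimate a covariance matrix in spectral norm \cite{dks}. The work closest to our results for $g<\tau$ is that of Cherapanamjeri et al.\ \cite{chkrt} on heavy-tailed estimation. With $L$ buckets of $m$ samples, their sum-of-squares median-of-means estimator has spectral error about $\sqrt{n/(m\sqrt L)}+1/\sqrt m$, up to logarithms. They also give a low-degree barrier to improving such estimators, using blocks whose spikes have symmetric random signs. Thus the $\sqrt L$ rate is due to them. In their block model the two signs are equally likely, so it is not an instance of resilient PCA with a fixed $\tau<1/2$, and it does not identify a threshold in the gap.

\subsection{Our Contributions}
We fix $\tau\in(0,1/2)$ and assume i.i.d.\ sub-Gaussian data. In this summary, $\sigma_1/\sigma_r$, $g$ and $g-\tau$ are constants unless stated otherwise. The theorems give the dependence on them.

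Our first contribution is a polynomial-time algorithm for $g>\tau$, called Eigen-Filter. It needs $m\gtrsim (r/\eps^2)(1+n/L)$ samples per node (Theorem \ref{th:pca}). Its initialization step needs no gap: it finds an $r$-dimensional subspace in which every direction has variance at least $(1-\tau)\sigma_r$, up to a sampling error (Lemma \ref{lem:init}). Each node sends $O(nr(n/L+\log(2r/\eps)))$ numbers. For $L\gtrsim n$, this is within a logarithmic factor of the cost of Subspace-Median, with $n$ times fewer samples per node.

Our second contribution shows that the condition $g>\tau$ cannot be weakened for SQ algorithms. For every $g<\tau$ there is a Gaussian instance on which they need super-polynomially many queries when $m\ll n/(\sqrt L\log n)$, and low-degree tests fail as well (Theorem \ref{th:sq}). The obstacle is computational, since exhaustive search keeps the linear speedup. Together, the two contributions locate the threshold exactly at $g=\tau$ (Corollary \ref{cor:main}).

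Our third contribution applies to all polynomial-time algorithms. Assuming the $k$-partite hypergraph planted clique conjecture, the exponent in the $\sqrt L$ speedup cannot be improved uniformly over the gap (Theorem \ref{th:hpc}).

The scope of these results is as follows. Hardness at constant gaps just below $\tau$ is proved only for SQ algorithms and low-degree tests. The reduction uses $g\to0$ and $L\asymp n$. The case $g=\tau$ is not settled. For $L\ll n$, our first-round messages are much longer than those of Subspace-Median.

\subsection{Novelty of our algorithmic and proof techniques}
The threshold comes from an asymmetry in what an attacker can do. Covariance matrices are positive semidefinite (PSD), so a Byzantine node can report any amount of extra variance but cannot report less than zero. Extra variance that matters appears in a leading eigenvector of the average, and the center can check it there. Missing variance appears nowhere. The attacker can therefore lower the variance of a signal direction to $(1-\tau)\sigma_r$ and no further, while the noise directions stay at $\sigma_{r+1}$. These two numbers are equal exactly when $g=\tau$.

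To attain the factor $1-\tau$, the center must keep almost all of the good nodes. The usual filtering invariant allows one unit of good weight to be lost for each unit of bad weight, which would give only $1-2\tau$. We score the nodes against a resilient estimate of the true variance. The scores of the good nodes then shrink as the sample sizes grow, and so does the weight that they lose. Our estimates hold uniformly over directions, so no sample splitting is needed. This matters because the attacker sees all the samples in advance.

The other tools are borrowed. They are robust mean estimation by filtering \cite{dkklms,scv,zjs}, the noisy power method \cite{hp}, Kronecker product certificates \cite{hss,chkrt}, the moment method for SQ and low-degree bounds \cite{fgrvx,bbhls}, and the rotations used in \cite{bb} to produce unbalanced mixtures.

\subsection{Organization}
Sec.~\ref{sec:setup} gives the setting and the filtering preliminaries. Sec.~\ref{sec:sub} develops the algorithms under a deterministic condition, and Sec.~\ref{sec:pca} applies them to PCA. Sec.~\ref{sec:lower} states the lower bounds and the threshold. The algorithmic results are proved in Sec.~\ref{sec:proofs}, and the lower bounds in the appendices. Sec.~\ref{sec:end} concludes.

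\section{Problem set-up, Notation, and Filtering Preliminaries}\label{sec:setup}
\subsection{Problem setup}
\begin{assu}[Number of Byzantine nodes]\label{as:byz}
A constant $\tau\in(0,1/2)$ is fixed. In each communication round, the messages of at most $\tau L$ of the $L$ nodes are replaced by an attacker.
\end{assu}
This assumption is in force throughout.

\subsubsection{Resilient federated subspace estimation}
An unknown $n\times n$ PSD matrix $\Phi^*$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. Its top $r$ eigenvectors form the matrix $U^*$, whose span is to be estimated. Node $\ell$ holds a PSD matrix $\Phi_\ell$. Define
\[
\Delta:=\sigma_r-\sigma_{r+1}>0,\qquad g:=\frac{\Delta}{\sigma_r},\qquad \kappa:=\frac{\sigma_1}{\Delta},\qquad \gamma:=(1-\tau)\sigma_r-\sigma_{r+1}=(g-\tau)\sigma_r .
\]
\begin{definition}\label{def:stable}
The matrices $\Phi_1,\dots,\Phi_L$ are $\eta$-stable, for $\eta>0$, if
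\[
\frac1L\sum_{\ell=1}^L\big|x^\top(\Phi_\ell-\Phi^*)y\big|\le\eta\quad\text{for all unit vectors }x,y.
\]
\end{definition}
The supremum over directions is outside the average. Hence $\eta$ can be small even if every $\|\Phi_\ell-\Phi^*\|$ is large.

\subsubsection{Resilient federated PCA}
Node $\ell$ holds an $n\times m$ matrix $D_\ell$, and $\Phi_\ell=D_\ell D_\ell^\top/m$. The $Lm$ columns are i.i.d.\ copies of a zero mean vector $d$ with covariance $\Phi^*$. For every unit $x$, the sub-Gaussian norm of $x^\top d$ is at most $K\sqrt{\sigma_1}$. We assume $n\ge3$ and $L\le e^n$. The center uses $\tau,K,\sigma_1,\sigma_r,\sigma_{r+1}$ to set its parameters.

\subsubsection{Byzantine attack definition}
The attacker knows the algorithm and the data of every node. With this knowledge it chooses which messages to replace and what to send. It may choose different nodes in different rounds, and its messages need not be consistent with any data set. Our computational lower bounds use a much weaker attacker.

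\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, $\otimes$ for the Kronecker product, and $t_+=\max(t,0)$. A basis matrix has orthonormal columns. For $n\times r$ basis matrices, $\SD_F(U,V)=\|(I-UU^\top)V\|_F$, and $\SD_2$ is the same with the spectral norm. Both are metrics on $r$-dimensional subspaces. For a PSD matrix $M$, let $\|z\|_M=\sqrt{z^\top Mz}$.

The letters $c,C$ denote positive constants that depend only on $\tau$ and $K$ and may change between uses. Running times count real arithmetic operations, with eigendecomposition treated as a polynomial-time operation.

We use the Davis--Kahan theorem \cite{dk} in the following form. If $\hat\Phi$ is symmetric and $V$ contains its top $r$ eigenvectors, then
\begin{equation}\label{eq:dk}
\SD_2(V,U^*)\le 2\|\hat\Phi-\Phi^*\|/\Delta .
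\end{equation}

\subsection{Filtering}
Algorithm \ref{alg:filter} is the filter for robust mean estimation \cite{dkklms}, stated for a compact family $\cM$ of PSD matrices in the spirit of \cite{scv}. That it tolerates any minority of outliers is known \cite{zjs}.

\begin{algorithm}[t]
\caption{Filter$(z_1,\dots,z_L;\cM,s,\delta)$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE Set $w_\ell\leftarrow1$ for all $\ell$.
\LOOP
\STATE Let $\bar z=\sum_\ell w_\ell z_\ell/\sum_\ell w_\ell$ and $S(M)=\frac1L\sum_\ell w_\ell\|z_\ell-\bar z\|_M^2$.
\STATE Find $M\in\cM$ with $S(M)\ge\frac12\max_{\cM}S$. If $S(M)<2s^2/\delta$, \textbf{return} $\bar z$.
\STATE Let $e_\ell=\|z_\ell-\bar z\|_M^2$. Set $w_\ell\leftarrow w_\ell(1-e_\ell/e_{\max})$, where $e_{\max}=\max\{e_\ell:w_\ell>0\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Filter]\label{lem:filter}
Let $s>0$ and $\delta\in(0,1]$. Suppose that a set $\cG$ of at least $(1+\delta)L/2$ indices satisfies $\frac1L\sum_{\ell\in\cG}\|z_\ell-\mu\|_M^2\le s^2$ for all $M\in\cM$. Then Algorithm \ref{alg:filter} stops after at most $L$ updates, and $\max_{M\in\cM}\|\bar z-\mu\|_M\le3s/\delta$.
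\end{lemma}

Let $\cM_2$ be the set of $n\times n$ PSD matrices of trace one. For this family, line 4 is a leading eigenvector computation and $\max_M\|z\|_M=\|z\|$. Suppose that the center has received what are claimed to be the products $\Phi_\ell V$, for an $n\times r$ basis matrix $V$. Let $\mathrm{ResProd}(V)$ be the matrix obtained by applying Algorithm \ref{alg:filter} to each of the $r$ columns, with $\cM=\cM_2$, $s^2=8\pi\eta^2/(1-2\tau)$ and $\delta=(1-2\tau)/2$.

\begin{lemma}[Resilient product]\label{lem:prod}
If the $\Phi_\ell$ are $\eta$-stable, then for every basis matrix $V$ and every attack,
\[
\|\mathrm{ResProd}(V)-\Phi^*V\|_F\le\xi,\qquad\text{where }\ \xi:=31(1-2\tau)^{-3/2}\sqrt r\,\eta .
\]
\end{lemma}
Both lemmas are proved in Sec.~\ref{sec:proofs}.

\section{Resilient Federated Subspace Estimation}\label{sec:sub}
All three solutions begin with a round in which node $\ell$ sends a factor $F_\ell$ with $F_\ell F_\ell^\top=\Phi_\ell$. Let $\Psi_\ell$ be the matrix that the center forms from the factor it receives. Every $\Psi_\ell$ is PSD, and $\Psi_\ell=\Phi_\ell$ for at least $(1-\tau)L$ nodes.

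\subsection{Proposed solution: Eigen-Filter}
The center computes the top $r$ eigenvectors of a weighted sum of the $\Psi_\ell$. It uses the resilient product to check whether every direction in their span has about as much variance as the $r$-th eigenvalue suggests. If one direction does not, it lowers the weights of the nodes that overstate the variance there, and tries again. Once the check passes, it runs a power method with resilient products. The steps are listed in Algorithm \ref{alg:eigen}.

\begin{algorithm}[t]
\caption{Eigen-Filter}\label{alg:eigen}
\begin{algorithmic}[1]
\STATE \textbf{Initialization (at the center).} Set $\beta=\sqrt{\xi\sigma_1}$ and $w_\ell\leftarrow1$ for all $\ell$.
\LOOP
\STATE Let $V$ contain the top $r$ eigenvectors of $A=\frac1L\sum_\ell w_\ell\Psi_\ell$.
\STATE Compute $Y=\mathrm{ResProd}(V)$ from the products $\Psi_\ell V$, and let $H=(V^\top Y+Y^\top V)/2$.
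\STATE Let $h=(\lambda_r(H))_+$ and $v=Vz$, where $z$ is a unit eigenvector for $\lambda_r(H)$.
\STATE If $\lambda_r(A)\le h+\beta$, set $V_0=V$ and \textbf{exit the loop}.
\STATE Let $e_\ell=(v^\top\Psi_\ell v-h)_+$. Set $w_\ell\leftarrow w_\ell(1-e_\ell/e_{\max})$, where $e_{\max}=\max\{e_\ell:w_\ell>0\}$.
\ENDLOOP
\STATE \textbf{Refinement.}
\FOR{$t=0,\dots,T-1$}
\STATE The center broadcasts $V_t$, and node $\ell$ returns $\Phi_\ell V_t$.
\STATE The center orthonormalizes $\mathrm{ResProd}(V_t)$ to obtain $V_{t+1}$.
\ENDFOR
\STATE \textbf{Output} $V_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Initialization]\label{lem:init}
If the $\Phi_\ell$ are $\eta$-stable, the initialization stops after at most $L$ updates, and
\[
\lambda_r(V_0^\top\Phi^*V_0)\ \ge\ (1-\tau)\sigma_r-5\sqrt{\xi\sigma_1}.
\]
No eigengap is needed for this.
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
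Let the $\Phi_\ell$ be $\eta$-stable. Let $V_0$ be any basis matrix with $\|(U^{*\top}V_0)^{-1}\|\le\rho$, and suppose that $\xi\rho\le\Delta/16$. Then
\[
\SD_F(V_T,U^*)\le 4\xi/\Delta+\sqrt r\,\rho\,e^{-gT/2}.
\]
\end{lemma}

\begin{theorem}[Eigen-Filter guarantee]\label{th:det}
Suppose that the $\Phi_\ell$ are $\eta$-stable, that $g>\tau$, and that $\xi\le\gamma^2/(100\sigma_1)$. Then Algorithm \ref{alg:eigen} runs in time polynomial in $n,L,T$, and under every attack
\[
\SD_F(V_T,U^*)\le 4\xi/\Delta+\sqrt{2r\sigma_1/\gamma}\;e^{-gT/2}.
\]
\end{theorem}
\begin{proof}See Sec.~\ref{sec:proofs} for the theorem and both lemmas.\end{proof}

\subsection{Alternate solution 1: Exhaustive search}
Find a set $J$ of at least $(1-\tau)L$ nodes and a symmetric matrix $\hat\Phi$ such that $\|\frac1L\sum_{\ell\in J}s_\ell(\Psi_\ell-\hat\Phi)\|\le\eta$ for all signs $s_\ell=\pm1$. For each $J$ this is a convex feasibility problem with at most $2^L$ constraints. Output the top $r$ eigenvectors $V$ of $\hat\Phi$.

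If the $\Phi_\ell$ are $\eta$-stable, the good nodes and $\Phi^*$ are a solution. Any solution $J$ contains at least $(1-2\tau)L$ good nodes. Summing the triangle inequality over those nodes gives $(1-2\tau)|x^\top(\hat\Phi-\Phi^*)x|\le2\eta$ for every unit $x$. By \eqref{eq:dk},
\begin{equation}\label{eq:exh}
\SD_F(V,U^*)\le \frac{4\sqrt r\,\eta}{(1-2\tau)\Delta}\le\frac{\xi}{\Delta}.
\end{equation}
This is a standard minimum-distance argument; compare \cite{scv}. It needs no relation between $g$ and $\tau$.

\subsection{Alternate solution 2: SDP-Filter}
Let $\cM_4$ be the set of $n^2\times n^2$ PSD matrices $M$ of trace one whose entries $M_{(i,j),(k,l)}$ are unchanged by all permutations of $i,j,k,l$. Identify an $n\times n$ matrix with its vectorization. For symmetric $A,B$ and $M\in\cM_4$, the permutation symmetry gives
\begin{equation}\label{eq:kron}
\mathrm{vec}(A)^\top M\,\mathrm{vec}(B)=\langle M,A\otimes B\rangle,\qquad|\langle M,A\otimes B\rangle|\le\|A\|\,\|B\| .
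\end{equation}
Since $\cM_4$ contains $(x\otimes x)(x\otimes x)^\top$ for every unit $x$, it follows that $\max_{M\in\cM_4}\|A\|_M=\|A\|$.

SDP-Filter applies Algorithm \ref{alg:filter} to the $\Psi_\ell$, with $\cM=\cM_4$, $\delta=1-2\tau$, and $s$ given by Lemma \ref{lem:sos}. Line 4 is then a semidefinite program of polynomial size. The top $r$ eigenvectors of the result are used as $V_0$ in the refinement step of Algorithm \ref{alg:eigen}. This initialization has the rate found in \cite{chkrt}. We include a short analysis that covers every $\tau<1/2$.

\section{Application: Resilient federated PCA}\label{sec:pca}
\subsection{Guarantees}
In Eigen-Filter and SDP-Filter, each node uses only its first $m_0$ samples in the first round, and all $m$ samples in the refinement. In each step, $\eta$ is set by Lemma \ref{lem:stable} according to the number of samples used. Define
\[
m_{\rm stat}:=\frac{\kappa^2r}{\eps^2}\Big(1+\frac nL\Big).
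\]

\begin{theorem}[Resilient PCA]\label{th:pca}
Consider the PCA problem of Sec.~\ref{sec:setup}. Let $\eps\in(0,1)$ and $m\ge Cm_{\rm stat}$. Each of the following methods has error $\SD_F\le\eps$ under all attacks simultaneously, with probability at least $1-n^{-10}-3e^{-n}$ over the data.
\begin{enumerate}
\item Exhaustive search, for any $g>0$.
\item Eigen-Filter with $T=\lceil Cg^{-1}\log(2r\sigma_1/(\gamma\eps))\rceil$, provided that
\[
g>\tau\qquad\text{and}\qquad m\ge m_0:=\big\lceil C(\sigma_1/\gamma)^4\,r\,(1+n/L)\big\rceil .
\]
\item SDP-Filter with $T=\lceil Cg^{-1}\log(2r/\eps)\rceil$, for any $g>0$, provided that
\[
m\ge m_0:=\big\lceil C\kappa^2\big(1+n\sqrt{(\log n)/L}\big)\big\rceil .
\]
\end{enumerate}
The last two methods are deterministic and take time polynomial in $n,m,L,T$. In both, each node sends at most $n\min(m_0,n)+nrT$ numbers.
\end{theorem}
\begin{proof}See Sec.~\ref{sec:proofs}.\end{proof}

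\begin{remark}[The two terms of $m_{\rm stat}$]\label{rem:stat}
For $r\le n/2$, $g\le1/2$, small $\eps$, and $K$ at least an absolute constant, no estimator can improve on $m_{\rm stat}$ by more than a constant factor in the worst case. The term $\kappa^2nr/(L\eps^2)$ is the minimax requirement without attacks \cite{cmw}. The term $\kappa^2r/\eps^2$ is forced by the attacker; see Sec.~\ref{sec:twopoint}.
\end{remark}

\subsection{Discussion and Comparisons}
Table \ref{tab} compares the methods. The extra samples needed by SDP-Filter do not depend on $r$ or $\eps$, because they serve only to find a starting point. The first-round message reveals $m_0$ samples up to a rotation, and we make no privacy claim for it.

\begin{table}[t]
\centering
\caption{Orders of the costs per node for $\SD_F\le\eps$. Here $\tau,K,\kappa$ are constants, and so is $\sigma_1/\gamma$ for Eigen-Filter.}\label{tab}
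\begin{tabular}{|l|l|l|l|l|}\hline
Method & Gap & Samples & Numbers sent & Time\\\hline
Subspace-Median \cite{sv} & any & $nr/\eps^2$ & $nr$ & polynomial\\
Exhaustive search & any & $(r/\eps^2)(1+n/L)$ & $n\min(m,n)$ & exponential\\
Eigen-Filter & $g>\tau$ & $(r/\eps^2)(1+n/L)$ & $n^2r/L+nr\log(2r/\eps)$ & polynomial\\
SDP-Filter & any & $(r/\eps^2)(1+n/L)+n\sqrt{(\log n)/L}$ & $n^2\sqrt{(\log n)/L}+nr\log(2r/\eps)$ & polynomial\\\hline
\end{tabular}
\end{table}

\section{Computational Lower Bounds and the Threshold}\label{sec:lower}
\subsection{Problem setting}
\subsubsection{The hard instance}
Let $0<g<\tau$, $n\ge24$ and $r\le n/2$. Let $P$ project onto the first $r-1$ coordinates, and let $u$ be a uniformly random unit vector with $Pu=0$. Put $\lambda=g/(1-g)$, $\tau_0=(\tau+g)/2$, and
\[
\Sigma(u,\alpha):=I+\lambda P+\alpha uu^\top .
\]
Each node independently draws
\begin{equation}\label{eq:alpha}
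\alpha=\begin{cases}\lambda&\text{with probability }1-\tau_0\quad\text{(good node)},\\ -\lambda(1-\tau_0)/\tau_0&\text{with probability }\tau_0\quad\text{(Byzantine node)}.\end{cases}
\end{equation}
It then receives $m$ i.i.d.\ samples from $N(0,\Sigma(u,\alpha))$ and follows the protocol. The second value in \eqref{eq:alpha} exceeds $-1$ precisely because $g<\tau_0$, so it defines a valid covariance matrix. Note that $\E\alpha=0$.

The good covariance $\Phi^*=\Sigma(u,\lambda)$ has relative gap $g$ and $\kappa=1/g$. By Hoeffding's inequality, Assumption \ref{as:byz} holds except with probability $\exp(-L(\tau-g)^2/2)$. Let $Q_u$ be the law of one node's data given $u$, and let $Q_0=N(0,I+\lambda P)^{\otimes m}$.

\subsubsection{Models of computation}
An \emph{SQ algorithm} adaptively submits functions $h:\R^{n\times m}\to[0,1]$ of a node's entire data set. Writing $p=\E_{Q_u}h$, an oracle returns any number within $\max\{1/L,\sqrt{p(1-p)/L}\}$ of $p$. This is the $\mathrm{VSTAT}(L)$ oracle of \cite{fgrvx}. Its tolerance is the sampling error of an average over $L$ nodes. Neither $h$ nor the center's computation is restricted.

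A statistic $f(D_1,\dots,D_L)$ has \emph{node degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ nodes. This class contains all polynomials of degree at most $D$ in the data \cite{bbhls}. Let $\E_0$ and $\mathrm{Var}_0$ refer to $Q_0^{\otimes L}$, and let $\E_1$ refer to $Q_u^{\otimes L}$ with $u$ random.

\subsection{Lower bounds for every gap below the Byzantine fraction}
\begin{theorem}[SQ and low-degree lower bounds]\label{th:sq}
For the above instance, let $\Gamma:=\kappa^2n/(m\sqrt L)$.
\begin{enumerate}
\item There is a valid oracle for which the output $U$ of any randomized SQ algorithm with at most $N$ queries satisfies
\[
\SD_F(U,U^*)^2\ge1-n^{-1/2},\qquad \lambda_r(U^\top\Phi^*U)\le(1-g+n^{-1/2})\sigma_r,
\]
with probability at least $1-2n^{-1/2}-N\exp(2-\tau^2\Gamma/256)$.
\item Every statistic $f$ of node degree at most $c\Gamma^2$ satisfies $|\E_1f-\E_0f|\le(C/\Gamma)\sqrt{\mathrm{Var}_0f}$.
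\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sq}.\end{proof}

For large $\Gamma$, the second part says that low-degree statistics cannot even detect the presence of $u$. Since $g$ can be arbitrarily close to $\tau$, the first part also shows that SQ algorithms cannot beat the factor $1-\tau$ of Lemma \ref{lem:init} in this range of sample sizes. We can now state the main result.

\begin{cor}[Threshold at $g=\tau$]\label{cor:main}
Fix $\tau\in(0,1/2)$, $r$, $\eps\in(0,1/2]$, $g\in(0,1)$, a bound on $\sigma_1/\sigma_r$, and a value of $K$ that admits Gaussian data. Let $n\to\infty$, with $L\le e^n$.
\begin{enumerate}
\item If $g>\tau$, then $m=O(1+n/L)$ samples per node suffice for error $\eps$ in polynomial time.
\item If $g<\tau$, then $m=O(1+n/L)$ suffices for exhaustive search, and $m=O(1+n\sqrt{(\log n)/L})$ suffices in polynomial time. An SQ algorithm that makes $n^{O(1)}$ queries and has error $\eps$ with probability at least $2/3$ needs $m=\Omega(n/(\sqrt L\log n))$ in the worst case.
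\end{enumerate}
\end{cor}
\begin{proof}
The upper bounds follow from Theorem \ref{th:pca}. By Theorem \ref{th:sq}, success with $N=n^{O(1)}$ queries requires $\Gamma=O(\log n)$.
\end{proof}

\subsection{A conditional lower bound for all polynomial-time algorithms}
Split $N$ vertices into $k$ known blocks of equal size. Under the null hypothesis, each triple of vertices is a hyperedge independently with probability $1/2$. Under the planted hypothesis, one uniformly random vertex is chosen from each block, and all triples of chosen vertices are then made hyperedges.

\begin{conj}[$k$-partite hypergraph planted clique \cite{bb}]\label{conj}
Along any sequence with $N\to\infty$ and $k\le N^{1/2-\Omega(1)}$, the two error probabilities of every randomized polynomial-time test sum to at least $1-o(1)$.
\end{conj}

\begin{theorem}\label{th:hpc}
Assume Conjecture \ref{conj}. Fix $\tau\in(0,1/2)$, $\nu\in(0,1/2)$ and $C_0>0$. Consider Gaussian data and $r=1$. No randomized polynomial-time algorithm achieves $\SD_F\le0.01$ with probability at least $2/3$ on all instances and attacks with
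\[
m\ge C_0\,\kappa^2\big(1+n/L^{1/2+\nu}\big).
\]
This holds even if the center receives all the raw data and the attacker only replaces the data of $\tau L$ nodes. The instances used have $L\asymp n$, $m=n$ and $g\to0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:hpc}.\end{proof}

\section{Proofs for Secs.~\ref{sec:setup}--\ref{sec:pca}}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:filter}}
Let $a=\frac1L\sum_{\ell\in\cG}w_\ell$ and $b=\frac1L\sum_{\ell\notin\cG}w_\ell$. We show that $a-b\ge\delta$ throughout. This is true at the start.

Let $\bar z_\cG$ be the weighted mean over $\cG$. For $M\in\cM$, split $S(M)=S_1+S_2$ into the sums over $\cG$ and over its complement, and put $x=\|\bar z_\cG-\bar z\|_M$. A weighted mean minimizes the weighted sum of squared distances, so
\[
ax^2\le S_1\le s^2+ax^2 .
\]
Also $a(\bar z_\cG-\bar z)=-\frac1L\sum_{\ell\notin\cG}w_\ell(z_\ell-\bar z)$, so $a^2x^2\le bS_2$ by Cauchy--Schwarz. Hence $S_1\le s^2+(b/a)S_2$. If $S_1>S_2$, this gives $S_1\le as^2/(a-b)\le s^2/\delta$, and then $S(M)<2s^2/\delta$. So $S_1\le S_2$ whenever an update is made. The update lowers $a$ by $S_1/e_{\max}$ and $b$ by $S_2/e_{\max}$, which preserves $a-b\ge\delta$.

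Each update sets a positive weight to zero, so there are at most $L$ updates. At the end, every $M\in\cM$ has $ax^2\le S(M)<4s^2/\delta$. As $a\ge\delta$, we get $x\le2s/\delta$. By Jensen's inequality, $\|\bar z_\cG-\mu\|_M\le s/\sqrt a\le s/\delta$. Adding the two bounds proves the lemma.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:prod}}
Fix a column $v$ of $V$. Let $y_\ell=(\Phi_\ell-\Phi^*)v$ and $\delta_0=1-2\tau$. Following \cite{scv}, we pass from a first moment bound to a second moment bound on a large subset.

Let $M\in\cM_2$ and $x\sim N(0,M)$. Then $\E|x^\top y_\ell|=\sqrt{2/\pi}\,\|y_\ell\|_M$ and $\E\|x\|\le1$. Stability therefore gives $\frac1L\sum_\ell\|y_\ell\|_M\le\eta':=\sqrt{\pi/2}\,\eta$. At most $\delta_0L/8$ indices have $\|y_\ell\|_M>8\eta'/\delta_0$. Over the other indices, $\frac1L\sum\|y_\ell\|_M^2\le8\eta'^2/\delta_0=4\pi\eta^2/\delta_0$.

The function $\frac1L\sum_\ell p_\ell\|y_\ell\|_M^2$ is bilinear in $(p,M)$. By the minimax theorem, there is one $p\in[0,1]^L$ with $\sum_\ell p_\ell\ge(1-\delta_0/8)L$ for which it is at most $4\pi\eta^2/\delta_0$ for all $M\in\cM_2$. At most $\delta_0L/4$ entries of $p$ are below $1/2$. Let $\cG$ consist of the nodes that have $p_\ell\ge1/2$ and whose messages were not replaced. Then
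\[
|\cG|\ge(1-\tau-\delta_0/4)L=(1+\delta_0/2)L/2,\qquad\frac1L\sum_{\ell\in\cG}\|y_\ell\|_M^2\le8\pi\eta^2/\delta_0 .
\]
By Lemma \ref{lem:filter}, the error in this column is at most $6\sqrt{8\pi}\,\delta_0^{-3/2}\eta\le31\delta_0^{-3/2}\eta$. Sum the squared errors over the $r$ columns.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:init}}
Let $\cG=\{\ell:\Psi_\ell=\Phi_\ell\}$. In every iteration, Lemma \ref{lem:prod} gives $\|H-V^\top\Phi^*V\|\le\xi$. Since $\Phi^*$ is PSD, taking the positive part in the definition of $h$ can only reduce its error. Thus
\begin{equation}\label{eq:h}
|h-v^\top\Phi^*v|\le\xi,\qquad|h-\lambda_r(V^\top\Phi^*V)|\le\xi .
\end{equation}

\emph{Little good weight is lost.} Consider an iteration that makes an update. The vector $v$ is in the span of the top $r$ eigenvectors of $A$. Also $h\ge0$ and $w_\ell\le1$. Hence
\[
\frac1L\sum_{\ell=1}^Lw_\ell e_\ell\ge v^\top Av-h\ge\lambda_r(A)-h>\beta .
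\]
In particular $e_{\max}>0$, the update sets a positive weight to zero, and there are at most $L$ updates. By stability and \eqref{eq:h},
\[
\frac1L\sum_{\ell\in\cG}w_\ell e_\ell\le\frac1L\sum_{\ell=1}^L|v^\top(\Phi_\ell-\Phi^*)v|+|v^\top\Phi^*v-h|\le\eta+\xi\le2\xi .
\]
Node $\ell$ loses weight $w_\ell e_\ell/e_{\max}$. So at most a fraction $2\xi/\beta$ of the weight removed in any update comes from $\cG$. The total weight removed over all updates is at most $L$. Therefore, at all times,
\[
\frac1L\sum_{\ell\in\cG}w_\ell\ge1-\tau-2\xi/\beta .
\]

\emph{The signal survives.} Every $\Psi_\ell$ is PSD, so for each unit $x$,
\[
x^\top Ax\ge\frac1L\sum_{\ell\in\cG}w_\ell\,x^\top\Phi_\ell x\ge(1-\tau)x^\top\Phi^*x-2\xi\sigma_1/\beta-\eta .
\]
Since $\xi\sigma_1=\beta^2$, this gives $\lambda_r(A)\ge(1-\tau)\sigma_r-2\beta-\eta$. The stopping rule and \eqref{eq:h} now give
\[
\lambda_r(V_0^\top\Phi^*V_0)\ge h-\xi\ge\lambda_r(A)-\beta-\xi\ge(1-\tau)\sigma_r-3\beta-2\xi .
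\]
If $\xi\le\sigma_1$, then $\xi\le\beta$ and the claim follows. Otherwise the claimed lower bound is negative and holds trivially.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:refine} and Theorem \ref{th:det}}
We follow the tangent argument of \cite{hp}. Write $\Phi^*=U^*\Lambda U^{*\top}+U_\perp\Lambda_\perp U_\perp^\top$. Put $B_t=U^{*\top}V_t$ and $X_t=U_\perp^\top V_tB_t^{-1}$. The matrix $X_t$ depends only on the span of $V_t$. Moreover $\|B_t^{-1}\|^2=1+\|X_t\|^2$ and $\SD_F(V_t,U^*)\le\|X_t\|_F$. In particular, $\rho\ge1$ and $\|X_0\|\le\rho$.

Suppose that $B_t$ is invertible and $\|X_t\|\le\rho$. By Lemma \ref{lem:prod},
\[
\mathrm{ResProd}(V_t)B_t^{-1}=U^*(\Lambda+E_1)+U_\perp(\Lambda_\perp X_t+E_2),\qquad\|E_i\|_F\le\xi(1+\|X_t\|)\le\Delta/8 .
\]
So $\Lambda+E_1$ and $B_{t+1}$ are invertible, and $X_{t+1}=(\Lambda_\perp X_t+E_2)(\Lambda+E_1)^{-1}$. Let $\|\cdot\|_\bullet$ be either the spectral or the Frobenius norm. Using $\xi\le\Delta/16$,
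\[
\|X_{t+1}\|_\bullet\le\frac{(\sigma_{r+1}+\xi)\|X_t\|_\bullet+\xi}{\sigma_r-\Delta/8}\le\Big(1-\frac g2\Big)\|X_t\|_\bullet+\frac g2\cdot\frac{4\xi}\Delta .
\]
Since $4\xi/\Delta\le\rho$, the spectral version gives $\|X_{t+1}\|\le\rho$ and completes the induction. Iterating the Frobenius version from $\|X_0\|_F\le\sqrt r\rho$ proves Lemma \ref{lem:refine}.

Under the assumptions of Theorem \ref{th:det}, Lemma \ref{lem:init} gives, for every unit $x$ in the span of $V_0$,
\[
\sigma_{r+1}+\gamma/2\le x^\top\Phi^*x\le\sigma_{r+1}+\sigma_1\|U^{*\top}x\|^2 .
\]
Hence $\|(U^{*\top}V_0)^{-1}\|\le\rho:=\sqrt{2\sigma_1/\gamma}$. As $\gamma\le\Delta\le\sigma_1$, we have $\xi\rho\le\sqrt2\,\gamma/100\le\Delta/16$, and Lemma \ref{lem:refine} applies. The algorithm computes at most $L+1+T$ resilient products, so its running time is polynomial.\hfill$\square$

\subsection{Concentration bounds}
Bernstein's inequality and a $1/4$-net of the sphere \cite[Theorem 2.8.1, Sec.~4.4]{versh} give the following standard bound. For $N$ samples, any fixed signs $s_i$, and $t\ge0$, with probability at least $1-e^{-t}$,
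\begin{equation}\label{eq:conc}
\Big\|\frac1N\sum_{i=1}^Ns_i(d_id_i^\top-\Phi^*)\Big\|\le C\sigma_1\max\Big\{\sqrt{\frac{n+t}N},\frac{n+t}N\Big\}.
\end{equation}

\begin{lemma}\label{lem:stable}
If $m\ge1+n/L$, then with probability at least $1-e^{-n}$ the $\Phi_\ell$ are $\eta$-stable with $\eta=C\sigma_1\sqrt{(1+n/L)/m}$.
\end{lemma}
\begin{proof}
The supremum in Definition \ref{def:stable} equals $\max_{s\in\{\pm1\}^L}\|\frac1L\sum_\ell s_\ell(\Phi_\ell-\Phi^*)\|$. Apply \eqref{eq:conc} with $N=Lm$ and $t=n+L$, and take a union bound over the $2^L$ sign vectors.
\end{proof}

For SDP-Filter we use two published results.

\begin{claim}[Certifiability of sub-Gaussian distributions \cite{dhpt}]\label{cl:sos}
For an absolute constant $C'$, the form $C'K^4\sigma_1^2\|x\|^4-\E(x^\top d)^4$ is a sum of squares of quadratic forms in $x$.
\end{claim}

\begin{claim}[Matrix Bernstein {\cite[Theorem 1.4]{tropp}}]\label{cl:bern}
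Let $Z_\ell$ be independent, zero mean, symmetric $N\times N$ matrices with $\|Z_\ell\|\le R$ and $\|\sum_\ell\E Z_\ell^2\|\le v$. Then $\Pr\{\lambda_1(\sum_\ell Z_\ell)\ge t\}\le N\exp(-t^2/(2v+2Rt/3))$.
\end{claim}

\begin{lemma}\label{lem:sos}
Let $\zeta=(n/m)\sqrt{(\log n)/L}$ and suppose that $\zeta\le1$. With probability at least $1-n^{-10}-2e^{-n}$,
\[
\frac1L\sum_{\ell=1}^L\|\Phi_\ell-\Phi^*\|_M^2\le s^2:=C\sigma_1^2\Big(\frac1m+\zeta\Big)\qquad\text{for all }M\in\cM_4 .
\]
\end{lemma}
\begin{proof}
Scale so that $\sigma_1=1$, and let $W_\ell=\Phi_\ell-\Phi^*$. Each $M\in\cM_4$ defines a linear functional on quartic forms by $x_ix_jx_kx_l\mapsto M_{(i,j),(k,l)}$. It maps $\|x\|^4$ to $1$, and maps $(x^\top Ax)^2$ to $\|A\|_M^2\ge0$. So Claim \ref{cl:sos} gives $\E\|dd^\top\|_M^2\le C$. By independence of the samples,
\begin{equation}\label{eq:mean}
\E\|W_\ell\|_M^2\le C/m .
\end{equation}
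Note that $Lm\ge n$. By \eqref{eq:conc} and $L\le e^n$, outside an event of probability $2e^{-n}$ we have
\[
\max_\ell\|W_\ell\|\le R:=C\max\{\sqrt{n/m},\,n/m\},\qquad\|\bar W\|\le C\sqrt{n/(Lm)},
\]
where $\bar W=\frac1L\sum_\ell W_\ell$. Let $\chi_\ell$ be the indicator of $\|W_\ell\|\le R$.

\emph{Case $m\ge n$.} Let $Y_\ell=\chi_\ell W_\ell\otimes W_\ell$, so that $\|Y_\ell\|\le R^2$. With probability at least $1-n^{-10}$,
\[
\lambda_1\Big(\frac1L\sum_\ell(Y_\ell-\E Y_\ell)\Big)\le CR^2\sqrt{(\log n)/L}\le C\zeta .
\]
This follows from Claim \ref{cl:bern} if $L\ge\log n$, and from the triangle inequality otherwise. By \eqref{eq:kron} and \eqref{eq:mean}, $\langle M,\E Y_\ell\rangle=\E\chi_\ell\|W_\ell\|_M^2\le C/m$. The claim follows.

\emph{Case $m<n$.} Let $Y_\ell=\chi_\ell\Phi_\ell\otimes\Phi_\ell$, $\bar Y=\E[\Phi_\ell\otimes\Phi_\ell]$ and $B=\bar Y+I$. The matrices $Z_\ell=B^{-1/2}Y_\ell B^{-1/2}$ satisfy $0\preceq Z_\ell\preceq(R+1)^2I$ and $\E Z_\ell\preceq I$. Hence $\E Z_\ell^2\preceq(R+1)^2I$. Apply Claim \ref{cl:bern} to $Z_\ell-\E Z_\ell$ and use $\E Y_\ell\preceq\bar Y$. With probability at least $1-n^{-10}$,
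\[
\frac1L\sum_\ell Y_\ell\preceq\bar Y+C(\zeta+\zeta^2)B .
\]
By \eqref{eq:mean}, $\langle M,\bar Y\rangle\le\|\Phi^*\|_M^2+C/m$, and so $\langle M,B\rangle\le C$. Therefore
\[
\frac1L\sum_\ell\|W_\ell\|_M^2=\frac1L\sum_\ell\|\Phi_\ell\|_M^2-\|\Phi^*\|_M^2-2\langle M,\Phi^*\otimes\bar W\rangle\le\frac Cm+C\zeta+2\|\bar W\| .
\]
Finally, $\|\bar W\|\le C\zeta$ because $m<n$.
\end{proof}

\subsection{Proof of Theorem \ref{th:pca}}
By Lemma \ref{lem:stable} and $m\ge Cm_{\rm stat}$, with probability at least $1-e^{-n}$ the matrices formed from all $m$ samples are stable with $\xi\le\eps\Delta/32$. Part 1 then follows from \eqref{eq:exh}.

For part 2, apply Lemma \ref{lem:stable} also to the first $m_0$ samples at each node. By the choice of $m_0$, the resulting value $\xi_0$ satisfies $\xi\le\xi_0\le\gamma^2/(100\sigma_1)$. As in the proof of Theorem \ref{th:det}, $V_0$ meets the hypothesis of Lemma \ref{lem:refine} with $\rho=\sqrt{2\sigma_1/\gamma}$. The stated $T$ makes the error at most $\eps$.

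For part 3, apply Lemma \ref{lem:sos} to the first $m_0$ samples, and then Lemma \ref{lem:filter} with $\cG=\{\ell:\Psi_\ell=\Phi_\ell\}$. By the choice of $m_0$, the output $\hat\Phi$ satisfies $\|\hat\Phi-\Phi^*\|\le3s/(1-2\tau)\le\Delta/4$. By \eqref{eq:dk}, $\SD_2(V_0,U^*)\le1/2$. So Lemma \ref{lem:refine} applies with $\rho=\sqrt2$.

All the events used concern only the uncorrupted data. The conclusions thus hold under all attacks simultaneously.\hfill$\square$

\subsection{Proof of Remark \ref{rem:stat}}\label{sec:twopoint}
Let $\lambda\in(0,1]$ and $\Sigma_0=\mathrm{diag}((1+\lambda)I_r,I_{n-r})$. Let $J$ be the symmetric matrix with ones in positions $(i,r+i)$ and $(r+i,i)$, for $i\le r$, and zeros elsewhere. To draw a sample from $\mathcal D_t$, draw a sign $\omega$ with mean $t$ and then a vector from $N(0,\Sigma_0+\omega J/2)$. This law is sub-Gaussian with an absolute constant $K$. Its covariance $\Sigma_0+tJ/2$ has $\sigma_1\le5/2$ and gap at least $\lambda$. The principal subspaces of $\mathcal D_0$ and $\mathcal D_t$ are at distance $\sqrt r\sin\varphi$, where $\tan2\varphi=t/\lambda$.

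Take $t=\tau/(4\sqrt m)$. By Pinsker's inequality applied to the signs, $\mathcal D_0^{\otimes m}$ and $\mathcal D_t^{\otimes m}$ are within total variation $\tau/4$. Couple them at each node. With probability at least $3/4$, the two data sets differ at no more than $\tau L$ nodes, and the attacker can turn one into the other. An estimator that succeeds with probability above $5/8$ under both laws must therefore have $2\eps\ge\sqrt r\sin\varphi$. For small $\eps$ this gives $m\ge cr/(\lambda^2\eps^2)$.\hfill$\square$

\section{Conclusions, Extensions and Open Questions}\label{sec:end}
For sub-Gaussian data and constant spectral parameters, a Byzantine minority does not remove the statistical benefit of federation in PCA. The full benefit can be obtained in polynomial time when the Byzantine fraction is below the relative eigengap. Above it, SQ algorithms are limited to a speedup of about $\sqrt L$.

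\subsection{Extensions}
Theorem \ref{th:det} is deterministic. It uses only that the local matrices are PSD and stable. It therefore applies to non-identically distributed data, or to other spectral initializations, whenever Definition \ref{def:stable} can be verified for them.

\subsection{Open Questions}
The main open question is whether hardness for constant $g<\tau$ follows from a standard complexity assumption. A second is the behavior as $g$ decreases to $\tau$; we do not expect the factor $(\sigma_1/\gamma)^4$ in Theorem \ref{th:pca} to be optimal. A third is suggested by Theorem \ref{th:sq}, which leaves room for a speedup of about $\sqrt{LD}$ at node degree $D$. It would be interesting to attain this in time $n^{O(D)}$.

\appendices
\section{Proof of Theorem \ref{th:sq}}\label{app:sq}
Let $n'=n-r+1\ge n/2\ge12$, so that $u$ is uniform on the unit sphere of $\R^{n'}$. Both values in \eqref{eq:alpha} have magnitude at most $a_0:=g/\tau_0<1$. Put $\theta=ma_0^2$. Since $\tau_0\ge\tau/2$ and $\kappa=1/g$,
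\begin{equation}\label{eq:gam}
\frac{n'}{\theta\sqrt L}\ge\frac{\tau^2\Gamma}8 .
\end{equation}
Let $R_u=dQ_u/dQ_0-1$. For independent $u,u'$, put $\omega=u^\top u'$ and $\chi=\E_{Q_0}[R_uR_{u'}]$.

\subsection{Moments of the correlation}
\begin{lemma}\label{lem:mom}
We have $\chi\ge0$. For every integer $k$ with $1\le k\le n'/(20\theta)$,
\[
\E\chi^k\le(8\theta k/n')^{2k}.
\]
\end{lemma}
\begin{proof}
For $|\alpha|,|\alpha'|<1$, a Gaussian integral shows that the single-sample likelihood ratios of $\Sigma(u,\alpha)$ and $\Sigma(u',\alpha')$, relative to $I+\lambda P$, have inner product $(1-\alpha\alpha'\omega^2)^{-1/2}$. Write $F(x)=(1-x)^{-m/2}=\sum_jc_jx^j$, where $c_j\ge0$. Averaging over independent $\alpha,\alpha'$ and using $\E\alpha=0$,
\[
\chi=\sum_{j\ge2}c_j(\E\alpha^j)^2\omega^{2j}.
\]
This is nonnegative. With $x=a_0^2\omega^2$, it is at most $F(x)-F(0)-F'(0)x\le x^2F''(x)/2$. Bernoulli's inequality gives $1-x\ge(1-\omega^2)^{a_0^2}$. Thus
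\[
\chi\le\frac{m(m+2)}8\,x^2(1-x)^{-m/2-2}\le\theta^2\omega^4(1-\omega^2)^{-5\theta/2}.
\]
The density of $\omega$ is at most $\sqrt{n'}(1-\omega^2)^{(n'-3)/2}$. The conditions on $k$ and $n'$ give $(n'-3)/2-5\theta k/2\ge n'/4$. Hence
\[
\E\chi^k\le\theta^{2k}\sqrt{n'}\int_\R\omega^{4k}e^{-n'\omega^2/4}\,d\omega=\sqrt{4\pi}\,\Big(\frac{2\theta}{n'}\Big)^{2k}(4k-1)!!\,.
\]
Now use $(4k-1)!!\le(2k)^{2k}$ and $\sqrt{4\pi}\le2^{2k}$.
\end{proof}

\subsection{Statistical queries}
Fix a query $h$. Let $p_0=\E_{Q_0}h$ and $p_u=\E_{Q_u}h$. The oracle answers $p_0$ whenever that is allowed, and $p_u$ otherwise. If $p_0$ is not allowed, then $|p_u-p_0|$ exceeds both $1/L$ and $\sqrt{p_u(1-p_u)/L}$. In that case
\begin{equation}\label{eq:bad}
p_0(1-p_0)\le p_u(1-p_u)+|p_u-p_0|<2L(p_u-p_0)^2 .
\end{equation}
Let $k$ be the largest even integer not exceeding $n'/(32\theta\sqrt L)$. If $k\ge2$, Cauchy--Schwarz in $L^2(Q_0^{\otimes k})$ gives
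\[
\E_u(p_u-p_0)^k=\big\langle(h-p_0)^{\otimes k},\E_uR_u^{\otimes k}\big\rangle\le\big(p_0(1-p_0)\big)^{k/2}\big(\E\chi^k\big)^{1/2}.
\]
By Markov's inequality, Lemma \ref{lem:mom} and \eqref{eq:gam}, the probability of \eqref{eq:bad} over $u$ is at most
\[
(8\sqrt{2L}\,\theta k/n')^k\le e^{-k}\le\exp(2-\tau^2\Gamma/256).
\]
If $k=0$, the last expression exceeds one, so it is still a valid bound.

Fix the algorithm's random bits, and consider the run in which every query receives its answer $p_0$. The queries and the output $U$ of this run do not depend on $u$. By a union bound, the actual run coincides with it except with probability $N\exp(2-\tau^2\Gamma/256)$.

The span of $U$ has dimension $r$ and $P$ has rank $r-1$. So the span contains a unit vector $y$ with $Py=0$. Since $\E(y^\top u)^2=1/n'\le2/n$, we have $(y^\top u)^2\le n^{-1/2}$ except with probability $2n^{-1/2}$. On this event, $\|U^{*\top}y\|^2\le n^{-1/2}$ and $y^\top\Phi^*y=(1-g+g(y^\top u)^2)\sigma_r$. Both inequalities of part 1 follow.

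\subsection{Low-degree statistics}
The likelihood ratio of the full data set is
\[
\E_u\prod_{\ell=1}^L\big(1+R_u(D_\ell)\big)=\sum_{J\subseteq\{1,\dots,L\}}\E_u\prod_{\ell\in J}R_u(D_\ell).
\]
Under $Q_0^{\otimes L}$, the term indexed by $J$ has squared norm $\E\chi^{|J|}$. It is orthogonal to every function that omits some node of $J$. In particular, distinct terms are orthogonal. For $f$ of node degree at most $D$, Cauchy--Schwarz therefore gives
\[
|\E_1f-\E_0f|^2\le\mathrm{Var}_0f\cdot\sum_{k=1}^{\min(D,L)}\binom Lk\E\chi^k .
\]
Let $x=64eL\theta^2/n'^2$. By \eqref{eq:gam}, $x\le C/\Gamma^2$. So $D\le c\Gamma^2$ implies $D\le1/(4x)$ for a suitable $c$. Every $k$ in the sum then has $k^2\le DL\le n'^2/(256e\theta^2)$, and Lemma \ref{lem:mom} applies. Using $\binom Lk\le(eL/k)^k$, the sum is at most
\[
\sum_{k=1}^D(xk)^k\le x\sum_{k\ge1}k\,4^{1-k}\le2x .
\]
This proves part 2.\hfill$\square$

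\section{Proof of Theorem \ref{th:hpc}}\label{app:hpc}
We turn an algorithm with the stated guarantee into a test that contradicts Conjecture \ref{conj}. The first two steps follow \cite{bb}.

Fix a prime $p\ge1/\tau$ and let $t\to\infty$. Put $b=(p^t-1)/(p-1)$, $k=\lfloor b^{1-\nu}\rfloor$ and $n_1=kb$. Consider the hypergraph problem with $3k$ blocks of size $b$. It has $N=3n_1$ vertices, and $3k\le N^{1/2-\Omega(1)}$. Divide the blocks into three groups of $k$. The triples with one vertex in each group form a binary $n_1\times n_1\times n_1$ array. Under the planted hypothesis, its entries equal one on a set $S_1\times S_2\times S_3$ and are independent fair bits elsewhere. Condition on these sets. Let $u$ and $v$ be the indicator vectors of $S_2$ and $S_3$, divided by $\sqrt k$.

\subsection{From bits to Gaussian entries}
Let $\phi$ be the standard normal density and $\mu=1/(8\sqrt{\log n_1})$. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu))_+$, using rejection sampling. The function $2\phi(x)-\phi(x-\mu)$ is negative only for $x>(\log2)/\mu$, and its negative part has integral $O(n_1^{-12})$. So a fair bit becomes $N(0,1)$ up to total variation $O(n_1^{-12})$. Up to total variation $o(1)$ overall, the $i$-th slice of the array is now $\mu k\,\mathbf 1\{i\in S_1\}\,vu^\top$ plus i.i.d.\ standard Gaussian noise.

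\subsection{Giving a majority of the nodes the same signal}
The space $\mathbb F_p^t$ has $b$ linear hyperplanes. Define a $p^t\times b$ matrix, indexed by points $x$ and hyperplanes $H$, by
\[
R_{x,H}=\frac{1-p\,\mathbf 1\{x\in H\}}{\sqrt{(p-1)p^t}} .
\]
A hyperplane contains a fraction $1/p$ of the points, and two distinct hyperplanes share a fraction $1/p^2$. Hence the columns of $R$ are orthonormal.

For each block of the first group and each matrix position, let $y\in\R^b$ collect that entry from the $b$ slices of the block. Replace $y$ by $Ry+(I-RR^\top)z$, where $z$ is a fresh standard Gaussian vector. Each block contains exactly one element of $S_1$. We thus obtain $L=kp^t$ matrices
\[
G_\ell=a_\ell\,vu^\top+W_\ell ,
\]
where the $W_\ell$ have i.i.d.\ standard Gaussian entries. Exactly $(1-1/p)L$ of them have $a_\ell=a:=\mu k/\sqrt{(p-1)p^t}$. The other $L/p\le\tau L$ nodes are regarded as Byzantine.

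\subsection{From matrices to samples}
Set $n=m=2n_1$. For each node, draw independent standard Gaussian matrices $X,Z$ of size $n_1\times m$. With probability $1-o(1)$, all nodes have $\|X\|\le4\sqrt{n_1}$; if not, the test declares ``null''. Let
\[
Y=\frac{G_\ell X}{4\sqrt{n_1}}+Z\Big(I-\frac{X^\top X}{16n_1}\Big)^{1/2},\qquad D_\ell=\begin{bmatrix}X\\Y\end{bmatrix}.
\]
Given $X$, the rows of the noise contributed by $W_\ell$ and $Z$ are independent with identity covariance. So at a good node, $Y$ is $\lambda vu^\top X$ plus independent standard Gaussian noise, where $\lambda=a/(4\sqrt{n_1})\to0$.

Up to total variation $o(1)$, the columns at the good nodes are therefore i.i.d.\ Gaussian. Their covariance is the identity except on the span of $(u,0)$ and $(0,v)$, where it is
\[
\begin{bmatrix}1&\lambda\\\lambda&1+\lambda^2\end{bmatrix}.
\]
Thus $\sigma_1\to1$, $\Delta\ge\lambda$, and the leading eigenvector is within $o(1)$ of $(u,v)/\sqrt2$. Since $L\asymp n\asymp b^{2-\nu}$,
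\[
\frac m{\kappa^2}\gtrsim a^2\asymp\frac{b^{1-2\nu}}{\log b},\qquad1+\frac n{L^{1/2+\nu}}\asymp b^{(1-2\nu)(1-\nu/2)} .
\]
The sample size condition of the theorem therefore holds for all large $t$.

\subsection{The test}
Run the algorithm to obtain a unit vector $\hat w$. Let $\hat S_2$ and $\hat S_3$ be the sets of coordinates, in its first and second halves, at which $\sqrt2\,|\hat w_j|\ge1/(2\sqrt k)$. Declare ``planted'' if both sets have size at least $k/2$ and some slice of the original binary array has at least a fraction $3/4$ of ones on $\hat S_2\times\hat S_3$.

Under the planted hypothesis, with probability at least $2/3-o(1)$, the vector $\sqrt2\,\hat w$ is within $0.02$ of $\pm(u,v)$. Each misclassified coordinate contributes at least $1/(4k)$ to the squared distance, so there are at most $0.0016k$ of them. Every slice indexed by $S_1$ then passes the check.

Under the null hypothesis, Hoeffding's inequality and a union bound over slices and pairs of sets bound the probability of declaring ``planted'' by
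\[
\sum_{s,s'\ge k/2}n_1^{1+s+s'}e^{-ss'/8}=o(1),
\]
because $k/\log n_1\to\infty$. The test runs in polynomial time, and its two error probabilities sum to at most $1/3+o(1)$. This contradicts Conjecture \ref{conj}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{sv} A. P. Singh and N. Vaswani, ``Byzantine-resilient federated PCA and low rank column-wise sensing,'' arXiv:2309.14512.
\bibitem{minsker} S. Minsker, ``Geometric median and robust estimation in Banach spaces,'' \emph{Bernoulli}, 2015.
\bibitem{cd} V. Charisopoulos and A. Damle, ``Communication-efficient distributed eigenspace estimation with arbitrary node failures,'' \emph{NeurIPS}, 2022, arXiv:2206.00127.
\bibitem{lw} D. Liu and H. Weng, ``Robust multi-task learning for principal component analysis,'' arXiv:2609.20733, 2026.
\bibitem{qv} M. Qiao and G. Valiant, ``Learning discrete distributions from untrusted batches,'' \emph{ITCS}, 2018.
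\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, ``Byzantine-robust distributed learning: Towards optimal statistical rates,'' \emph{ICML}, 2018.
\bibitem{zhu} B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan, ``Byzantine-robust federated learning with optimal statistical rates,'' \emph{AISTATS}, 2023.
\bibitem{xcm} H. Xu, C. Caramanis, and S. Mannor, ``Outlier-robust PCA: The high-dimensional case,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{jlt} A. Jambulapati, J. Li, and K. Tian, ``Robust sub-Gaussian principal component analysis and width-independent Schatten packing,'' \emph{NeurIPS}, 2020.
\bibitem{dkpp} I. Diakonikolas, D. Kane, A. Pensia, and T. Pittas, ``Nearly-linear time and streaming algorithms for outlier-robust PCA,'' \emph{ICML}, 2023.
\bibitem{ksko} W. Kong, R. Somani, S. Kakade, and S. Oh, ``Robust meta-learning for mixed linear regression with small batches,'' \emph{NeurIPS}, 2020, arXiv:2006.09702.
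\bibitem{dks} I. Diakonikolas, D. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}, 2017.
\bibitem{chkrt} Y. Cherapanamjeri, S. B. Hopkins, T. Kathuria, P. Raghavendra, and N. Tripuraneni, ``Algorithms for heavy-tailed statistics: Regression, covariance estimation, and beyond,'' \emph{STOC}, 2020.
\bibitem{dkklms} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart, ``Robust estimators in high dimensions without the computational intractability,'' \emph{FOCS}, 2016.
\bibitem{scv} J. Steinhardt, M. Charikar, and G. Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' \emph{ITCS}, 2018.
\bibitem{zjs} B. Zhu, J. Jiao, and J. Steinhardt, ``Robust estimation via generalized quasi-gradients,'' \emph{Information and Inference}, 2022.
\bibitem{hp} M. Hardt and E. Price, ``The noisy power method: A meta algorithm with applications,'' \emph{NeurIPS}, 2014.
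\bibitem{hss} S. B. Hopkins, J. Shi, and D. Steurer, ``Tensor principal component analysis via sum-of-squares proofs,'' \emph{COLT}, 2015.
\bibitem{fgrvx} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, ``Statistical algorithms and a lower bound for detecting planted cliques,'' \emph{J. ACM}, 2017.
\bibitem{bbhls} M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, ``Statistical query algorithms and low-degree tests are almost equivalent,'' \emph{COLT}, 2021.
\bibitem{bb} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' \emph{COLT}, 2020.
\bibitem{dk} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, 1970.
\bibitem{cmw} T. T. Cai, Z. Ma, and Y. Wu, ``Sparse PCA: Optimal rates and adaptive estimation,'' \emph{Ann. Statist.}, 2013.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
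\bibitem{dhpt} I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, ``SoS certifiability of subgaussian distributions and its algorithmic applications,'' \emph{STOC}, 2025.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, 2012.
\end{thebibliography}
\end{document}
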